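\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\OA}{\mathrm{OA}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{The existence threshold of two level orthogonal arrays of fixed strength up to a polylogarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\OA(N,k,2,t)$ can exist only if $2^t$ divides $N$ and $N\geq\binom{k}{\lfloor t/2\rfloor}$. We prove that for every fixed strength $t\geq2$ these conditions are sufficient up to a polylogarithmic factor: an $\OA(N,k,2,t)$ exists for every multiple $N$ of $2^t$ above $k^{\lfloor t/2\rfloor}(\log k)^{O(1)}$. In particular, the index may be odd. The construction is explicit. If $2^k-N$ also exceeds a bound of this form, then there is such an array without repeated runs. This gives the optimal exponent in the $2$ level, fixed strength case of the existence theorem of Kuperberg, Lovett, and Peled. For a fixed prime power number of levels $s\geq3$ we prove the same existence statements with the exponent $t(1-1/s)$, which we do not claim to be optimal.
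\end{abstract}

\section{Introduction}
An orthogonal array $\OA(N,k,s,t)$ has $N$ rows (runs), $k$ columns (factors), and entries from a set of $s$ levels, and any $t$ of its columns display each of the $s^t$ level combinations equally often. Here $t$ is the \textit{strength} and $N/s^t$ is the \textit{index}. We call $N$ \textit{admissible} if $s^t$ divides $N$, and we call an array \textit{simple} if its runs are distinct. Orthogonal arrays are the solutions of an integer linear program (ILP) whose variables count how often each level combination is run, see~\cite{AB,BM}. The first question about this ILP is whether it is feasible. Equivalently, one asks for $f(N,s,t)$, the largest $k$ for which an $\OA(N,k,s,t)$ exists.

Let $u=\lfloor t/2\rfloor$. Rao~\cite{Rao} proved a bound which implies that every $\OA(N,k,2,t)$ satisfies
\begin{equation}\label{eqn:rao}
N\geq\binom{k}{u}.
\end{equation}
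For fixed $t$, duals of BCH codes attain this order of magnitude, see~\cite{ABI,HSS}. Their run sizes are powers of two, and stacking them only produces multiples of a power of two of order $k^u$.

For other run sizes the known values of $f$ can be much smaller. Arquette and Bulutoglu~\cite{AB} determined the permutation symmetry group of the LP relaxation of the $2$ level ILP for strengths $1$ and $2$, with the aim of speeding up the search for solutions. The additional symmetries that they describe for even strength were used by Bulutoglu and Ryan~\cite{BR} to show that $f(160,2,4)=f(176,2,4)=9$. In contrast, an $\OA(128,15,2,4)$ exists, see~\cite{HSS}. This raises the question of whether a run size with few factors of two lowers the growth exponent of $f(N,2,t)$. We prove that it does not, for any $t\geq2$.

For $t=2,3$ the answer is known, because Paley's Hadamard matrices can be combined by means of results on sums of primes, see de Launey and Gordon~\cite{dLG}. For general $t$, Ray-Chaudhuri and Singhi~\cite{RS} used signed arrays to prove that every sufficiently large admissible $N$ occurs. Kuperberg, Lovett, and Peled~\cite{KLP} obtained a polynomial threshold. Their Theorem~1.2 implies that, for an absolute constant $c$ and $1\leq t\leq k$, a simple $\OA(N,k,s,t)$ exists whenever
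\begin{equation}\label{eqn:klp}
s^t\mid N\quad\text{and}\quad\min\{N,s^k-N\}\geq(csk)^{ct}.
\end{equation}
Their proof requires $N$ to exceed the sixth power of the number of constraints. Harvey and Sahami~\cite{HS} gave an explicit array with at most $(csk/t)^{35t}$ runs for every $s$, without prescribing the run size. We lower the exponent of $k$ in (\ref{eqn:klp}) to $\lfloor t/2\rfloor$ for $s=2$ and fixed $t$, at the cost of a power of $\log k$. By (\ref{eqn:rao}) no smaller exponent is possible. An array has $Nk$ entries and must satisfy on the order of $k^t$ equations, so for $t\geq4$ our smallest arrays satisfy far more equations than they have entries.

Like Ray-Chaudhuri and Singhi, we add a signed array of the desired size to a genuine array that covers its negative entries. The difficulty is that the covering array may only have about $k^u$ runs. We obtain the signed array from the principal minors of a matrix indexed by the nodes of a tree. The resulting identity holds for arbitrary choices of certain vectors. We choose these vectors from duals of generalized Goppa codes, in such a way that the terms that do not cancel fit into polylogarithmically many small arrays of strength $t$.

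\section{Preliminaries and the main results}
Throughout, $s$ is a prime power, the levels are the elements of $\F_s$, $2\leq t\leq k$, and
\[
u=\lfloor t/2\rfloor,\qquad
\alpha=\begin{cases}u&\text{if }s=2,\\ t(1-1/s)&\text{if }s\geq3.\end{cases}
\]
Thus $u\leq\alpha\leq t$. Fix a nontrivial additive character $\chi$ of $\F_s$. For a vector $\f$ with rational entries indexed by $\F_s^k$, the \textit{J-characteristics} of $\f$ are
\[
J_w(\f)=\sum_{x\in\F_s^k}\f(x)\chi(w\cdot x),\qquad w\in\F_s^k.
\]
We call $J_0(\f)$ the \textit{mass} of $\f$. We say that $\f$ has \textit{strength} $t$ if $J_w(\f)=0$ whenever $1\leq\mathrm{wt}(w)\leq t$, where $\mathrm{wt}$ is the Hamming weight. By Fourier inversion on each set of $t$ columns, the frequency vectors of the $\OA(N,k,s,t)$ are the solutions of
\begin{equation}\label{eqn:ilp}
J_0(\f)=N,\qquad J_w(\f)=0\ \ (1\leq\mathrm{wt}(w)\leq t),\qquad \f\geq\mathbf{0},\qquad \f\in\mathbb{Z}^{s^k}.
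\end{equation}
For $s=2$ this is the formulation studied in~\cite{AB}. We prove the following results about it.

\begin{thm}\label{thm:main}
Let $s$ be a prime power and $2\leq t\leq k$. An $\OA(N,k,s,t)$ exists for every multiple $N$ of $s^t$ with
\[
N\geq k^{\alpha}\bigl(2s^2t\lceil\log_2k\rceil\bigr)^{7(s-1)t^2}.
\]
For fixed $s$ and $t$ it can be constructed deterministically in time polynomial in $N$.
\end{thm}

\begin{thm}\label{thm:simple}
For each prime power $s$ and each $t\geq2$ there is a constant $C$ such that, for $k\geq C$, a simple $\OA(N,k,s,t)$ exists for every multiple $N$ of $s^t$ with
\[
\min\{N,s^k-N\}\geq k^{\alpha}(\log_2k)^C.
\]
\end{thm}

\begin{cor}\label{cor:f}
For each $t\geq2$ there is a constant $C$ such that every sufficiently large multiple $N$ of $2^t$ satisfies
\[
N^{1/u}(\log_2N)^{-C}\leq f(N,2,t)\leq uN^{1/u}.
\]
\end{cor}

Both theorems are proved by first solving the problem with runs replaced by the following objects. For a set $C$ of columns, write $w(C)=\sum_{i\in C}w_i$.

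\begin{defn}
Let $x$ be a run, and let the columns be partitioned into parts $C_1,\ldots,C_m$. The \emph{flat} $F$ with base run $x$ and these parts is the uniform probability vector on the set of runs $x+z$, where $z$ is constant on each part.
\end{defn}

A flat has mass one, and
\begin{equation}\label{eqn:flat}
J_w(F)=\begin{cases}\chi(w\cdot x)&\text{if }w(C_1)=\cdots=w(C_m)=0,\\0&\text{otherwise.}\end{cases}
\end{equation}
Deleting columns turns a flat into a flat with at most as many parts. It also preserves the mass and the strength of any vector.

We use the same parameters throughout the paper. Let $Q$ be the least power of $s$ with $Q\geq2st\lceil\log_2k\rceil$. Let
\[
\Sigma=\F_Q^{\,s-1},\qquad b=|\Sigma|=Q^{s-1},\qquad n=\lceil\log_bk\rceil,\qquad M=\lceil\alpha n\rceil+2t.
\]
Since $1\leq n\leq\lceil\log_2k\rceil$ and $b^{n-1}<k$, we have
\begin{equation}\label{eqn:par}
b\geq Q\geq\max\{un+M,\ 2(s-1)n+6,\ 4s\},\qquad b^M\leq k^\alpha b^{3t+1}.
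\end{equation}
We shall work with $b^n\geq k$ columns and delete the surplus at the end.

For $\gamma,\eta\in\Sigma$, let $\langle\gamma,\eta\rangle=\Tr_{\F_Q/\F_s}\sum_r\gamma_r\eta_r$. If $\eta\neq0$, then $\sum_{\gamma\in\Sigma}\chi(\langle\gamma,\eta\rangle)=0$. For $a\in\F_Q$ and a monic irreducible $P\in\F_Q[X]$ of degree at least two, let
\[
\theta_a(P)=\Bigl(\sum_{P(\beta)=0}(\beta-a)^{-r}\Bigr)_{r=1}^{s-1}.
\]
The sums are fixed by the Galois group over $\F_Q$, so $\theta_a(P)\in\Sigma$.

The next lemma is Goppa's distance bound~\cite{Goppa}, with the gain in multiplicity found by Sugiyama et al.~\cite{SKHN}. The use of polynomials $P$ of different degrees comes from generalized Goppa codes, see Bezzateev and Shekhunova~\cite{BS}.

\begin{lem}\label{lem:goppa}
Let $S$ be a nonempty finite set. For $i\in S$, let $w_i\in\F_s\setminus\{0\}$, and let the $P_i\in\F_Q[X]$ be distinct monic irreducible polynomials of degree at least two. Then $\sum_iw_i\theta_a(P_i)=0$ for fewer than $\frac1s\sum_i\deg P_i$ elements $a\in\F_Q$.
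\end{lem}

\begin{proof}
The rational function $\sum_iw_i\sum_{P_i(\beta)=0}(\beta-X)^{-1}$ is nonzero because its poles $\beta$ are distinct. Its numerator has degree less than $\sum_i\deg P_i$. The coefficient of $(X-a)^{r-1}$ in its expansion at $a$ is $\sum_iw_i\sum_\beta(\beta-a)^{-r}$. Suppose this vanishes for $r=1,\ldots,s-1$. Since $w_i^s=w_i$, the coefficient for $r=s$ is the $s$th power of the one for $r=1$, so it also vanishes. Hence $a$ is a zero of the numerator of multiplicity at least $s$.
\end{proof}

\section{A signed combination of flats of mass one}
Order $\Sigma$ arbitrarily. The columns are the words of length $n$ over $\Sigma$, which we identify with $1,\ldots,b^n$ in dictionary order. A word $B$ of length $|B|\leq n$ is identified with the interval $(c^-(B),c^+(B)]$ of columns that begin with $B$. Any two such intervals are nested or disjoint.

A \textit{node} is a word of length less than $n$. A \textit{tree} is a possibly empty set of nodes that is closed under taking prefixes. The \textit{blocks} of a tree $T$ are the words outside $T$ whose proper prefixes all lie in $T$. They partition the columns into $1+(b-1)|T|$ intervals, and a larger tree gives a finer partition. Let $C_T(i)$ be the block containing column $i$. Its length $d_T(i)$ as a word is the number of nodes of $T$ that contain $i$. For a node $B$, let $T_B$ be the tree of all prefixes of $B$, and let $T_B^-=T_B\setminus\{B\}$. Note that $B$ is a block of $T_B^-$.

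A \textit{labeling} assigns a tree to each column. We multiply labelings by taking unions columnwise. The formal integer combinations of labelings then form a commutative ring, whose identity assigns the empty tree to every column. For a node $B$ and $0\leq c\leq b^n$, define the labeling
\[
\phi_{B,c}(i)=\begin{cases}T_B&\text{if }i\leq c,\\T_B^-&\text{if }i>c.\end{cases}
\]
Let $K$ be the matrix over this ring, with rows and columns indexed by the nodes, given by
\[
K(A,B)=\phi_{B,c^+(A)}-\phi_{B,c^-(A)}.
\]

From now on $\B=\{B_1,\ldots,B_j\}$ denotes a set of nodes with $0\leq j\leq u$. It is listed in dictionary order, where a word precedes its extensions. The principal minor of $K$ on $\B$ is
\begin{equation}\label{eqn:minor}
\det K[\B]=\sum_{\pi\in S_j}\ \sum_{\delta\in\{\pm\}^j}\operatorname{sgn}(\pi)\,\delta_1\cdots\delta_j\ \phi_{\B,\pi,\delta},
\end{equation}
where $\phi_{\B,\pi,\delta}=\prod_l\phi_{B_l,c_l}$ and $c_l=c^{\delta_l}(B_{\pi(l)})$. For $\B=\emptyset$ the only term is the identity. Put $T(\B)=\bigcup_lT_{B_l}$ and $T^-(\B)=\bigcup_lT_{B_l}^-$. Then $\phi=\phi_{\B,\pi,\delta}$ is given by
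\begin{equation}\label{eqn:phi}
\phi(i)=T^-(\B)\cup\{B_l:i\leq c_l\}.
\end{equation}
Each $c_l$ is an endpoint of a block of $T^-(\B)$, so $\phi$ is constant on every block of $T^-(\B)$. Also $T^-(\B)\subseteq\phi(i)\subseteq T(\B)$. Hence the sets $C_{\phi(i)}(i)$ partition the columns, into at most $1+(b-1)un\leq b^2$ parts.

Suppose that a run $x^T$ has been chosen for each tree $T$. Let $F(\B,\pi,\delta)$ be the flat with the parts $C_{\phi(i)}(i)$ whose base run has $i$th entry $x_i^{\phi(i)}$. Let $\Delta(\B)$ be the right side of (\ref{eqn:minor}) with each $\phi_{\B,\pi,\delta}$ replaced by $F(\B,\pi,\delta)$.

\begin{lem}\label{lem:det}
The following statements hold for every choice of the runs $x^T$.
\begin{enumerate}
\item[(a)] If $w$ is zero on all columns of some node in $\B$, then $J_w(\Delta(\B))=0$.
\item[(b)] The vector $\sum_{|\B|\leq u}\Delta(\B)$ has mass one and strength $t$.
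\end{enumerate}
\end{lem}

\begin{proof}
Let $S$ be the support of $w$. Restriction to $S$ is a ring homomorphism onto the ring $\mathcal R$ of integer combinations of labelings of $S$, and we work in $\mathcal R$. Define an additive map $E:\mathcal R\to\mathbb C$ on labelings by
\[
E(\phi)=\prod_{i\in S}\chi\bigl(w_ix_i^{\phi(i)}\bigr)\,\bigl[w(C_{\phi(i)}(i))=0\bigr],
\]
where the bracket is $1$ if its condition holds and $0$ otherwise. We do not need $E$ to be multiplicative. By (\ref{eqn:flat}),
\[
J_w(\Delta(\B))=E(\det K[\B]).
\]
If a node $A$ is disjoint from $S$, then row $A$ of $K$ is zero in $\mathcal R$. This proves (a). Taking $w=0$ shows that only $\B=\emptyset$ contributes to the mass in (b), which is therefore one.

Now let $1\leq|S|\leq t$. Call a tree \textit{bad} if it has a block $C$ with $w(C)\neq0$. Let $\mathcal I$ be spanned by the labelings $\phi$ of $S$ for which a single bad tree is contained in $\phi(i)$ for all $i\in S$. Then $\mathcal I$ is an ideal. Take such a $\phi$, and a block $C$ of the bad tree with $w(C)\neq0$. The maximal sets among the $C_{\phi(i)}(i)$ with $i\in S\cap C$ are disjoint subsets of $C$ that cover $S\cap C$. So $w$ has a nonzero sum on one of them, and $E(\phi)=0$. It therefore suffices to prove that
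\begin{equation}\label{eqn:goal}
\sum_{|\B|\leq u}\det K[\B]=0\quad\text{in }\mathcal R/\mathcal I.
\end{equation}

If $w(S)\neq0$, then the empty tree is bad and $\mathcal I=\mathcal R$. So assume that $w(S)=0$. Read $S$ from left to right, and cut it each time the running sum of $w$ returns to zero. This divides $S$ into consecutive pieces $Y_1,\ldots,Y_m$. Every piece has at least two elements, so $1\leq m\leq u$. Let $z_0=0$ and $z_r=\max Y_r$.

Call a node $B$ \textit{good} if $T_B^-$ is not bad. If $B$ is not good, then column $B$ of $K$ lies in $\mathcal I$. We may thus replace $K$ in (\ref{eqn:goal}) by its principal submatrix on the good nodes. If $A$ is good, then $w$ sums to zero on every block of $T_A^-$, so the running sum of $w$ is zero at both endpoints of $A$. Hence $A\cap S$ is a union of consecutive pieces. In $\mathcal R$ the labeling $\phi_{B,c}$ depends on $c$ only through $S\cap(0,c]$. It follows that the submatrix factors as $UV$, where
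\[
U(A,r)=[Y_r\subseteq A],\qquad V(r,B)=\phi_{B,z_r}-\phi_{B,z_{r-1}}\qquad(1\leq r\leq m).
\]
By the Cauchy--Binet formula, $UV$ and the $m\times m$ matrix $W=VU$ have the same sum of principal minors of each order. Since $m\leq u$, the left side of (\ref{eqn:goal}) equals $\det(I_m+W)$.

Write $\overline T$ for the constant labeling with value $T$. Then $\sum_rV(r,B)=\overline{T_B}-\overline{T_B^-}$, and this lies in $\mathcal I$ when $B$ is not good. Let $B^*$ be the longest common prefix of the columns in a piece $Y_{r'}$. It is a node because $|Y_{r'}|\geq2$. The nodes containing $Y_{r'}$ are the prefixes of $B^*$, so in $\mathcal R/\mathcal I$ we get the telescoping sum
\[
\sum_{r=1}^mW(r,r')=\sum_{B\supseteq Y_{r'}}\bigl(\overline{T_B}-\overline{T_B^-}\bigr)=\overline{T_{B^*}}-1.
\]
Some endpoint of a block of $T_{B^*}$ separates two elements of $Y_{r'}$, and the running sum of $w$ is nonzero there. So $T_{B^*}$ is bad, and every column of $W$ sums to $-1$. The rows of $I_m+W$ therefore add up to zero, which proves (\ref{eqn:goal}).
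\end{proof}

\section{Covering the negative terms}
We now choose the runs $x^T$. Only trees with at most $u$ nodes of each length occur in (\ref{eqn:phi}), and we take $x^T=0$ for all other trees. For $A\in T$, let $\rho_T(A)\in\{1,\ldots,u\}$ be the position of $A$, from the left, among the nodes of $T$ of length $|A|$. If $|A|\geq1$, let $\gamma(A)\in\Sigma$ be the last letter of $A$.

For $0\leq m\leq un$, $0\leq\rho\leq u$, and each word $y$ with $1\leq|y|\leq n$, choose a monic irreducible polynomial $P(m,\rho,y)\in\F_Q[X]$ of degree $D=(s-1)|y|+3$. These polynomials can be taken to be distinct. Indeed, the number of monic irreducible polynomials of degree $D$ is at least $Q^D/(2D)$, and by (\ref{eqn:par}) this is at least $Q^2b^{|y|}\geq(un+1)(u+1)b^{|y|}$.

Let $P_\emptyset(i)=P(0,0,i)$. For $T\neq\emptyset$, write the column $i$ as $Ay$, where $A$ is its longest prefix in $T$, and let $P_T(i)=P(|T|,\rho_T(A),y)$. In both cases
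\begin{equation}\label{eqn:deg}
\deg P_T(i)\leq(s-1)(n-d_T(i))+s+2.
\end{equation}
For $\phi$ as in (\ref{eqn:phi}), the polynomials $P_{\phi(i)}(i)$ are distinct for distinct $i$. To see this, note that the trees $\phi(i)$ are totally ordered by inclusion, so $|\phi(i)|$ determines $\phi(i)$. Then $\rho$ and $|y|$ determine $A$, and $i=Ay$.

By (\ref{eqn:par}) we can fix pairwise distinct elements $a_{e,\rho}$ ($1\leq e<n$, $1\leq\rho\leq u$) and $a_1,\ldots,a_M$ of $\F_Q$. For an integer $0\leq v<b^M$, regard its base $b$ digits $v_1,\ldots,v_M$, least significant first, as elements of $\Sigma$. Define
\begin{equation}\label{eqn:run}
x_i^{T,v}=\sum_{A\in T,\ |A|\geq1}\bigl\langle\gamma(A),\theta_{a_{|A|,\rho_T(A)}}(P_T(i))\bigr\rangle+\sum_{r=1}^M\bigl\langle v_r,\theta_{a_r}(P_T(i))\bigr\rangle.
\end{equation}
Let $F_v(\B,\pi,\delta)$ and $\Delta_v(\B)$ be the objects of Section~3 for the choice $x^T=x^{T,v}$.

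Next we sort the sets $\B$ into families. Let $e_l$ be the length of the longest common prefix of $B_l$ and $B_{l+1}$. For $l<l'$ the longest common prefix of $B_l$ and $B_{l'}$ then has length $\min\{e_l,\ldots,e_{l'-1}\}$. Call the numbers $|B_l|$ and $e_l+1$ \textit{critical}. The \textit{shape} of $\B$ consists of $j$, the lengths $|B_l|$, the numbers $e_l$, and the letters of each $B_l$ in the critical positions. A node of $T(\B)$ is \textit{free} if its length is positive and not critical. To \textit{reletter} a free node $A$ is to choose a letter and write it in position $|A|$ of every node of $T(\B)$ that begins with $A$.

\begin{lem}\label{lem:shape}
Let $\B$ have $\kappa$ free nodes.
\begin{enumerate}
\item[(a)] We have $\kappa<M$. Every free node lies in $T^-(\B)$ and is the only child of its parent in $T(\B)$.
\item[(b)] The sets with the shape of $\B$ are the $b^\kappa$ sets obtained by relettering its free nodes. Relettering preserves the prefix relation on $T(\B)$ and the order of its nodes of each length.
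\item[(c)] The number $p$ of triples consisting of a shape and a pair $(\pi,\delta)$ for it is at most $b^{2t^2}$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\kappa\leq un<M$. A free node is not one of the $B_l$, so it is a proper prefix of one of them. Two children of the same node first differ in their last position, which is therefore critical. This proves (a).

Relettering treats a common prefix of two words in the same way in both, and it does not touch the position in which they first differ. So it preserves the order, the prefix relation, and the shape. Conversely, once the shape is given, the only condition on the remaining letters is that words agree on their common prefixes. This leaves one arbitrary letter for each free node and proves (b).

There are at most $2u$ critical numbers. Choosing $j$, the lengths and the $e_l$, the letters, and $(\pi,\delta)$ in turn gives
\[
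p\leq(u+1)\,n^{2u}\,b^{2u^2}(2u)^u\leq b^{2u^2+3u+1}\leq b^{2t^2}.\qedhere
\]
\end{proof}

Divide $\{0,\ldots,b^M-1\}$ into consecutive intervals of size $b^{M-\kappa}$, which we call \textit{$\kappa$-segments}. On a $\kappa$-segment the digits $v_1,\ldots,v_{M-\kappa}$ take all values and the other digits are fixed.

\begin{lem}\label{lem:cancel}
Fix a shape with $\kappa$ free nodes, a pair $(\pi,\delta)$, and a $\kappa$-segment $I$. Let $w$ have support $S$ with $1\leq|S|\leq t$.
\begin{enumerate}
\item[(a)] The sum of $J_w(F_v(\B,\pi,\delta))$ over all $v\in I$ and all $\B$ of this shape is zero.
\item[(b)] If $\B$ has this shape and every node in $\B$ meets $S$, then $\sum_{v\in I}J_w(F_v(\B,\pi,\delta))=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a free node \textit{loose} if its parent is disjoint from $S$. The \textit{class} of $\B$ consists of the sets obtained by relettering loose nodes. A node that meets $S$, or whose parent meets $S$, has no loose prefix and does not change. Every node disjoint from $S$ has a shortest prefix that is disjoint from $S$. This prefix does not change, and the node stays inside it. Hence relettering loose nodes preserves looseness, and the classes partition the sets of the given shape. We show that the sum over one class and over $v\in I$ is zero. This gives (a). It also gives (b), since in that case there are no loose nodes.

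Fix a class and write $\phi=\phi_{\B,\pi,\delta}$. Each $B_l$ either is fixed or stays inside a fixed interval disjoint from $S$. So for $i\in S$ the truth of each inequality $i\leq c_l$ in (\ref{eqn:phi}) is constant on the class. By Lemma~\ref{lem:shape}(b), so are $|\phi(i)|$ and the values of $\rho_{\phi(i)}$ on corresponding nodes. The nodes containing $i$ do not change. Consequently
\[
C_i=C_{\phi(i)}(i),\qquad d_i=d_{\phi(i)}(i),\qquad P_i=P_{\phi(i)}(i)\qquad(i\in S)
\]
are constant on the class. If some $w(C_i)\neq0$, then every term is zero by (\ref{eqn:flat}). So assume that $w$ sums to zero on every part. Each term is then $\chi(w\cdot x)$, where $x$ is the base run of the flat.

Let $\eta(a)=\sum_{i\in S}w_i\theta_a(P_i)$. If $A$ is loose, then all nodes of $T(\B)$ of length $|A|$ are free, so they lie in every $\phi(i)$. Hence $\rho(A)=\rho_{\phi(i)}(A)$ does not depend on $i$, and (\ref{eqn:run}) gives
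\begin{equation}\label{eqn:linear}
w\cdot x=\text{constant}+\sum_{A\text{ loose}}\langle\gamma(A),\eta(a_{|A|,\rho(A)})\rangle+\sum_{r=1}^{M-\kappa}\langle v_r,\eta(a_r)\rangle.
\end{equation}
The displayed letters $\gamma(A)$ and $v_r$ range independently over $\Sigma$. So it suffices to show that one of the displayed values of $\eta$ is nonzero. These values are taken at $M-\kappa'$ distinct points, where $\kappa'$ is the number of free nodes that are not loose.

By Lemma~\ref{lem:shape}(a), the parents of these $\kappa'$ nodes are distinct nodes of $T^-(\B)$. Each of them meets $S$ and is a union of parts, so it contains at least two elements of $S$. Counting incidences gives $\sum_{i\in S}d_i\geq2\kappa'$. Moreover $(1-1/s)|S|\leq\alpha$. For $s=2$ this uses $w(S)=0$, which makes $|S|$ even. Now (\ref{eqn:deg}) yields
\[
\frac1s\sum_{i\in S}\deg P_i\leq\Bigl(1-\frac1s\Bigr)\bigl(n|S|-2\kappa'\bigr)+\Bigl(1+\frac2s\Bigr)|S|\leq\alpha n-\kappa'+2t\leq M-\kappa'.
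\]
The $P_i$ are distinct, so Lemma~\ref{lem:goppa} shows that $\eta$ vanishes at fewer than $M-\kappa'$ points.
\end{proof}

The next lemma is all that the remaining sections need from the construction.

\begin{lem}\label{lem:lists}
Let $R=pb^M$. For every integer $0\leq\lambda<b^M$ there are flats $H_1,\ldots,H_R$, each with at most $b^2$ parts, and numbers $\varepsilon_1,\ldots,\varepsilon_R\in\{0,\pm1\}$ such that
\begin{enumerate}
\item[(a)] $\sum_rH_r$ has strength $t$;
\item[(b)] $\sum_r\varepsilon_rH_r$ has strength $t$ and mass $\lambda$.
\end{enumerate}
There are also $b^M$ flats $H'_v$, each with one part, whose sum has strength $t$.
\end{lem}

\begin{proof}
Let $\kappa(\B)$ be the number of free nodes of $\B$, and let $I_\kappa$ be the $\kappa$-segment containing $\lambda$. Let $H_1,\ldots,H_R$ list the flats $F_v(\B,\pi,\delta)$, one for each quadruple $(\B,\pi,\delta,v)$ with $v\in I_{\kappa(\B)}$. Each of the $p$ triples in Lemma~\ref{lem:shape}(c) contributes $b^\kappa b^{M-\kappa}=b^M$ flats. Their sum has strength $t$ by Lemma~\ref{lem:cancel}(a). This proves (a), and the flats for $\B=\emptyset$ serve as the $H'_v$.

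By Lemma~\ref{lem:det}(b), the vector
\begin{equation}\label{eqn:omega}
\sum_{|\B|\leq u}\ \sum_{v=0}^{\lambda-1}\Delta_v(\B)
\end{equation}
has strength $t$ and mass $\lambda$. For a given $\B$, the integers $v<\lambda$ outside $I_{\kappa(\B)}$ form a union of $\kappa(\B)$-segments. Let $I$ be one of these segments. Its existence forces $\kappa(\B)>0$, so $\B\neq\emptyset$. Then $\sum_{v\in I}J_w(\Delta_v(\B))=0$ for all $w$ of weight at most $t$, including $w=0$. Indeed, Lemma~\ref{lem:det}(a) applies if some node in $\B$ misses the support of $w$, and Lemma~\ref{lem:cancel}(b) applies otherwise. So we may delete from (\ref{eqn:omega}) all terms with $v\notin I_{\kappa(\B)}$ without changing its mass or its strength. What remains uses each listed quadruple at most once, with coefficient $\pm1$. This proves (b).
\end{proof}

\section{The proof of the case with repeated runs allowed}
It remains to replace flats by integer vectors without losing any admissible mass. A flat has at most $h=b^2$ parts, so a crude form of the signed array construction of~\cite{RS} is enough.

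\begin{lem}\label{lem:small}
There are integer vectors $\sigma$ and $\mu$ of strength $t$, indexed by $\F_s^h$, such that $\sigma$ has mass $s^t$, $\mu\geq|\sigma|$ entrywise, and the mass of $\mu$ is a multiple of $s^t$ not exceeding $b^{5t}$.
\end{lem}

\begin{proof}
For $Y\subseteq\{1,\ldots,h\}$, let $\g_Y$ be the uniform probability vector on the runs supported in $Y$. Let
\[
\sigma=s^t\sum_{|Z|\leq t}\ \sum_{Y\subseteq Z}(-1)^{|Z\setminus Y|}\g_Y.
\]
This is an integer vector. The inner sum has $J_w=(-1)^{|Z|}$ if $Z$ is contained in the support of $w$, and $J_w=0$ otherwise. Hence $\sigma$ has mass $s^t$ and strength $t$. Also $\sum_z|\sigma(z)|\leq(2s)^t(h+1)^t\leq(4sh)^t$.

The runs $(\Tr_{\F_h/\F_s}P(a))_{a\in\F_h}$, for all $P\in\F_h[X]$ of degree less than $t$, form an $\OA(h^t,h,s,t)$ by interpolation. It contains the zero run. For each $z$ take $|\sigma(z)|$ copies of its translate by $z$, and let $\mu$ be the frequency vector of the union. Then $\mu\geq|\sigma|$. The mass of $\mu$ is a multiple of $h^t$ and is at most $(4sh^2)^t\leq b^{5t}$.
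\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Let $F$ be a flat with base run $x$ and parts $C_1,\ldots,C_m$, where $m\leq h$. For $z\in\F_s^h$, let $x[z]$ be obtained by adding $z_r$ to the entries of $x$ in $C_r$ for each $r\leq m$. For a vector $\g$ indexed by $\F_s^h$, let $F\circ\g$ be the sum over $z$ of $\g(z)$ times the unit vector at $x[z]$. Then $J_w(F\circ\g)=\chi(w\cdot x)J_{\bar w}(\g)$, where $\bar w=(w(C_1),\ldots,w(C_m),0,\ldots,0)$. Since $\mathrm{wt}(\bar w)\leq\mathrm{wt}(w)$, for $\g$ of strength $t$ we get
\begin{equation}\label{eqn:sub}
J_w(F\circ\g)=J_0(\g)J_w(F)\qquad(\mathrm{wt}(w)\leq t).
\end{equation}

By (\ref{eqn:par}), Lemmas~\ref{lem:shape}(c) and~\ref{lem:small}, and the inequality $Q<2s^2t\lceil\log_2k\rceil$,
\[
RJ_0(\mu)\leq k^\alpha b^{2t^2+8t+1}\leq k^\alpha b^{7t^2}\leq N.
\]
So we can write $N=RJ_0(\mu)+s^t(\lambda+qb^M)$ with integers $0\leq\lambda<b^M$ and $q\geq0$. Apply Lemma~\ref{lem:lists} to this $\lambda$, and let
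\[
\f=\sum_{r=1}^RH_r\circ(\mu+\varepsilon_r\sigma)+qs^t\sum_vH'_v.
\]
This is a nonnegative integer vector, since $\mu\geq|\sigma|$ and the entries of $H'_v$ are $0$ and $1/s$. By (\ref{eqn:sub}) and Lemma~\ref{lem:lists}, it has strength $t$ and mass $N$. Deleting $b^n-k$ columns gives a solution of (\ref{eqn:ilp}).

For fixed $s$ and $t$, the irreducible polynomials can be found by exhaustive search among $O(Q^3bk)$ candidates. All other steps are explicit formulas with polynomially many terms. This gives the claim on the running time.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:f}}]
The upper bound follows from (\ref{eqn:rao}) and $\binom ku\geq(k/u)^u$. For the lower bound, apply Theorem~\ref{thm:main} with $s=2$ and $k=\lfloor N^{1/u}(8t\lceil\log_2N\rceil)^{-7t^2/u}\rfloor$.
\end{proof}

\section{The proof of the simple case}
Here we substitute simple arrays into the flats, and we use $O(\log k)$ extra columns to keep runs from different flats apart. The substituted arrays have polylogarithmically many columns, so the large exponent in (\ref{eqn:klp}) does no harm.

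\begin{proof}[{\bf Proof of Theorem \ref{thm:simple}}]
The complement in $\F_s^k$ of a simple array of strength $t$ has strength $t$, so we may assume that $N\leq s^k/2$. By (\ref{eqn:klp}) we may also assume that $N<(csk)^{ct}$. Let $g$ be the least integer with $s^g>(csk)^{2ct}$. Then $s^g>N^2$ and $g=O(\log k)$. For large $k$ we have $t\leq g<k$.

Let $L$ be the least multiple of $s^t$ with $L-s^t\geq(cs(b^2+g))^{ct}$. Both $b$ and $L$ are bounded by powers of $\log k$. So $(R+b^M)L\leq N$ if $C$ is large enough, and we can write
\[
N=(R+b^M)L+s^t(\lambda+qb^M),\qquad0\leq\lambda<b^M,\quad q\geq0.
\]
Take the two lists of flats in Lemma~\ref{lem:lists}, and keep only $k-g$ columns. Assign to each member $F$ of these lists a size $L_F$, namely $L+\varepsilon_rs^t$ for $H_r$ and $L+qs^t$ for $H'_v$. Then $\sum_FL_FF$ has strength $t$ and mass $N$.

Let $F$ have base run $x$ and $m\leq b^2$ parts. We have $L-s^t\leq L_F\leq N\leq s^{m+g}/2$, so (\ref{eqn:klp}) provides a simple $\OA(L_F,m+g,s,t)$. Replace each of its runs $(z,y)\in\F_s^m\times\F_s^g$ by $(x[z],y+y_F)\in\F_s^k$, where $y_F\in\F_s^g$ is still to be chosen. The $L_F$ new runs are distinct. Let $w=(w',w'')$ have weight at most $t$, where $w''$ refers to the last $g$ columns. As in (\ref{eqn:sub}), the new runs contribute $0$ to $J_w$ if $w''\neq0$, and $L_FJ_{w'}(F)$ if $w''=0$. Hence the runs for all $F$ form an $\OA(N,k,s,t)$, whatever the $y_F$ are.

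Choose the $y_F$ one at a time. At most $N^2$ values of $y_F$ make a new run agree with an earlier run in the last $g$ columns. Since $s^g>N^2$, these values can be avoided, and the array is simple.
\end{proof}

\section{The significance of the results and open problems}
Corollary~\ref{cor:f} shows that, for fixed $t\geq2$,
\[
\frac{\log f(N,2,t)}{\log N}\longrightarrow\frac1{\lfloor t/2\rfloor}
\]
as $N$ tends to infinity through all multiples of $2^t$. Thus the disadvantage of the run sizes $160$ and $176$ against $128$ does not persist in the exponent. Our constants are too large to decide any case within reach of computation. On the other hand, Theorem~\ref{thm:main} is uniform in $t$, and for $s=2$ its bound is $k^{(1+o(1))\lfloor t/2\rfloor}$ as long as $t=o(\log k/\log\log k)$.

The simple $\OA(N,k,2,t)$ are the supports of the Boolean functions of weight $N$ that are correlation immune of order $t$, see Carlet, Kiss, and Nagy~\cite{CKN}. For a nonconstant function of this kind, $2^t$ divides $N$ and $\min\{N,2^k-N\}\geq\binom ku$. For fixed $t$, Theorem~\ref{thm:simple} shows that these are the only restrictions on the weight, up to a polylogarithmic factor in the second one.

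The results also bear on the symmetry groups in~\cite{AB}. Let $G$ be the group of permutations of the variables that preserve the solutions of (\ref{eqn:ilp}), and let $G^{\rm LP}\subseteq G$ be the corresponding group for its LP relaxation.

\begin{cor}
Let $s=2$ and $2\leq t<k$, and let $N_0$ be the bound in Theorem~\ref{thm:main}. Then $G=G^{\rm LP}$ for every admissible $N\geq2^{t+2}N_0$.
\end{cor}

\begin{proof}
Take an $\OA(N_1,k,2,t)$ with $N_0\leq N_1\leq2N_0$, and select $t+1$ columns. Replace each run by $2^t$ runs that agree with it outside these columns and display either all even weight or all odd weight patterns inside them. Every choice of parities gives an array of strength $t$. Append a fixed $\OA(N-2^tN_1,k,2,t)$. Changing one parity now gives two solutions of (\ref{eqn:ilp}) whose difference is the alternating $\pm1$ vector on a $(t+1)$-dimensional face of the cube. By permuting columns and levels we obtain every such face.

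A function orthogonal to all these differences has real polynomial degree at most $t$, so it lies in the row space of the constraint matrix. Hence differences of solutions span the null space of this matrix. Every element of $G$ therefore preserves the null space. It also fixes the constant solution of the LP relaxation and preserves nonnegativity, so it lies in $G^{\rm LP}$.
\end{proof}

We leave two problems open. The first is to remove the logarithms for $t\geq4$, that is, to decide whether $f(N,2,t)\geq c_tN^{1/\lfloor t/2\rfloor}$ for some $c_t>0$ and all admissible $N$. The second is to find the correct exponent for $s\geq3$. In our proof the factor $1-1/s$ comes only from Lemma~\ref{lem:goppa}, while Lemma~\ref{lem:det} needs only minors of order at most $\lfloor t/2\rfloor$ for every $s$.

\end{document}
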